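# The Critical Local Mesh Ratio for Derivative Estimates Based on Splines

Claude

*Autonomous unpublished manuscript*

Local $L_p$ error bounds are proved for the derivatives of interpolating splines of degree $2m-1\ge 3$ on meshes whose neighboring steps have ratio at most $\rho$. The global mesh ratio is unrestricted. The function has $k$ derivatives in $L_p$ (it is continuous, and $p=\infty$, if $k=0$), and the end conditions are natural for $k<m$ and complete for $m\le k<2m$. The bounds hold when $\rho$ is less than an explicit number $\rho_0$. For $k<m$ they then hold for smoothing splines with trapezoidal weights as well. When $\rho_0$ is finite, they fail on the geometric meshes with an explicit ratio $\rho_1\ge\rho_0$. For each $p$ and all sufficiently large $m$, the critical ratio for interpolation is shown to be exactly $\rho_1$, for every $k$. For the remaining $m$ it lies between $\rho_0$ and $\rho_1$.

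## 1. Introduction

Ragozin [14, Theorem 4.22] showed that interpolating and smoothing splines of degree $2m-1$ approximate a function with only $k<m$ derivatives in $L_2$, together with its lower derivatives, at the optimal rate. His theorem assumes that the ratio of the largest step of the mesh to the smallest stays bounded. This rules out graded meshes, and it is natural to ask how fast the steps may vary before derivative estimation breaks down.

For interpolation this is a form of Schoenberg's convergence problem, which is surveyed in [16]. Grading is measured there by the *local mesh ratio* $\rho$, the largest ratio of two neighboring steps. For uniform convergence of cubic splines to continuous functions the critical ratio is $(3+\sqrt5)/2$; see [3, 17]. Further cubic cases are described in [16]. Friedland and Micchelli [8] found the critical ratio for bounded interpolation in every degree. For the two middle derivatives no mesh condition is needed in the uniform norm, by Shadrin's theorem [15] and Volkov's work on the symmetry between the orders $k$ and $2m-1-k$ (see [16]). For the intermediate derivatives it is known that a ratio close enough to 1 suffices [4, 5] and that geometric meshes can cause divergence [16]. To our knowledge, the critical ratio for these derivatives has not been determined in general degree, even asymptotically.

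In this paper the critical ratio $\rho^*$ for functions in $W_p^k$ is determined exactly in all sufficiently high degrees, and is enclosed between two explicit numbers in every odd degree $n=2m-1\ge3$. Here $1\le k\le n$ and $1\le p\le\infty$, or $k=0$ and $p=\infty$. Natural splines are used for $k<m$ and complete splines for $k\ge m$. Both numbers depend on $k$ and $p$ only through
$$\beta=\left|k-\frac1p-\frac n2\right|.$$
For $\beta\le1/2$ put $\rho_0=\rho_1=\infty$. For $\beta>1/2$ let $\rho_0=\rho_0(\beta)$ be the unique solution $\rho>1$ of
$$\sum_{r=0}^n\arctan\frac{(\beta+r-n/2)\log\rho}{\pi}=\frac\pi2,\tag{1.1}$$
and let $\rho_1=\rho_1(\beta)$ be the smallest solution $\rho>1$ of
$$\sum_{r=0}^n(-1)^r\binom nr\frac1{1+\rho^{\beta+r-n/2}}=0.\tag{1.2}$$

We prove that $\rho_0\le\rho^*\le\rho_1$ for all $m\ge2$ (Theorems 2.9 and 4.7). The upper bound is the known obstruction from geometric meshes, and the lower bound is new. For $k<m$ and $\rho<\rho_0$ the error bounds also hold for smoothing splines with trapezoidal weights, with constants independent of the smoothing parameter.

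Our second main result, Theorem 5.6, is that
$$\rho^*=\rho_1\qquad\text{for all }k,\text{ provided }m\ge m_0(p).$$
Thus in these degrees the geometric mesh is the first to fail. For fixed $\beta>1/2$ it follows that
$$m\log\rho^*\to\pi\tan\frac{\pi}{4\beta}\qquad(m\to\infty).$$

The number $m_0(p)$ given by the proof is large, and we do not prove equality for smaller $m$. The two bounds are close even in low degrees, however.

| Degree | Space | $\rho_0$ | $\rho_1$ |
|---|---|---|---|
| 3 | $C$ | 2.5785 | 2.6180 |
| 5 | $C$ | 1.4158 | 1.4164 |
| 5 | $C^1$ | 1.8517 | 1.8534 |

For $W_2^{m-1}$ and $W_2^{m+1}$ one has $\rho_0=\exp(2\pi/\sqrt{4m^2-1})$. For $C^{m-2}$ and $C^{m+1}$ one has $\rho_0=\exp(\pi/\sqrt{3m^2-1})$. The $m$th derivative of the complete interpolant is the $L_2$ projection of $f^{(m)}$ onto splines of degree $m-1$, so the cases $k>m$ also describe the Sobolev stability of that projection.

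Two known methods enter the proofs. One is the use of power weights and logarithmic coordinates in the energy identity. It comes from the work of Maz'ya and his collaborators on higher order elliptic equations [10, 11], and is related to Agmon's method [1]. The other is the oscillation matrix that propagates splines vanishing at their knots [2, 4, 8, 12]. We combine the first with Wirtinger's inequality, through a tangent line bound for the weighted symbol. The resulting estimate loses only an exponentially small amount as $m\to\infty$, and total positivity is then used to remove that loss.

Section 2 contains the definitions and the facts about geometric meshes. The weighted inequality is proved in Section 3. It is used in Section 4 to obtain error bounds in all degrees, and in Section 5 to find the exact critical ratio in high degrees.

## 2. Notation, Definitions, and Basic Properties of Null Splines

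Throughout, $m\ge2$ and $n=2m-1$. Splines have degree $n$ and class $C^{n-1}$. For a partition $\Delta=\{a=x_0<\dots<x_N=b\}$ with $N\ge m$, write
$$h_i=x_{i+1}-x_i,\qquad q_i=h_i/h_{i-1}.$$
We call $\Delta$ a *$\rho$-partition* if $1/\rho\le q_i\le\rho$ for all $i$. Let $h(x)$ be the continuous piecewise linear function with $h(x_i)=h_i$ for $i<N$ and $h(b)=h_{N-1}$. Let $w_i$ be the weights of the trapezoidal rule on $\Delta$.

For $0<\lambda\le(b-a)^{2m}$ the smoothing spline $S_\lambda f$ is the minimizer over $g\in W_2^m[a,b]$ of
$$\sum_iw_i\,(f(x_i)-g(x_i))^2+\lambda\int_a^b(g^{(m)})^2.\tag{2.1}$$
We let $S_0f$ be the natural spline interpolant. The *complete* interpolant matches $f$ at the knots and $f',\dots,f^{(m-1)}$ at $a$ and $b$.

We always assume that $1\le k\le n$ and $1\le p\le\infty$, or that $k=0$ and $p=\infty$. In the last case $W_p^k$ means $C$. If $k<m$, put $S=S_\lambda$. If $k\ge m$, let $S$ be complete interpolation and put $\lambda=0$. With $H(x)=h(x)+\lambda^{1/2m}$, the estimate to be studied is
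$$\|H^{j-k}(f-Sf)^{(j)}\|_p\le C\|f^{(k)}\|_p,\qquad 0\le j\le k,\quad f\in W_p^k[a,b].\tag{2.2}$$
The *critical ratio* $\rho^*=\rho^*(m,k,p)$ is the supremum of those $\rho$ for which (2.2) holds with $\lambda=0$ on all $\rho$-partitions, with $C=C(m,k,p,\rho)$. We put
$$\alpha=k-1/p,\qquad\beta=|\alpha-n/2|.\tag{2.3}$$
The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

A *null spline* is a spline that vanishes at all its knots. It is determined by any one of the vectors
$$z_i=\big(h_i^ru^{(r)}(x_i)/r!\big)_{r=1}^{n-1},$$
because $u(x_i+h_it)=\sum_r(z_i)_r(t^r-t^n)$ for $0\le t\le1$, and hence
$$z_{i+1}=-T(q_{i+1})z_i,\qquad T(q)=\operatorname{diag}(q,\dots,q^{n-1})A,\qquad A_{rs}=\binom nr-\binom sr.\tag{2.4}$$

We use the known fact that $A$ is an *oscillation matrix* [2, 12]; see also [15, Chap. 3]. This means that all its minors are nonnegative and all minors of some power are positive. We also use the following properties of oscillation matrices of order $n-1$, from [9]. Their eigenvalues are positive and simple, their principal minors are positive, and all minors of their $(n-1)$st powers are positive. They are closed under products and under multiplication by positive diagonal matrices.

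The eigenvalues of such a matrix $M$ are denoted by $\mu_1(M)>\dots>\mu_{n-1}(M)$, and its singular values by $\sigma_1(M)\ge\dots\ge\sigma_{n-1}(M)$. The matrix of its minors of order $j$ is $\Lambda^jM$.

**Proposition 2.5.** *Let $M=T(q_l)\cdots T(q_1)$ and $Q=q_1\cdots q_l$. Then $\mu_j(M)\mu_{n-j}(M)=Q^n$. In particular $\mu_m(M)<Q^{n/2}<\mu_{m-1}(M)$.*

*Proof.* For null splines $u,v$, the expression $\sum_{r=0}^n(-1)^ru^{(r)}v^{(n-r)}$ is constant between knots and continuous at them. At $x_i$ it equals $h_i^{-n}$ times a fixed nondegenerate bilinear form in $z_i(u)$ and $z_i(v)$. So $M$ multiplies this form by $Q^n$, and its spectrum is invariant under $\mu\mapsto Q^n/\mu$. ∎

We shall often use a logarithmic variable. For $\tau\ge0$ and $x=e^t$, write $u(x)=x^{n/2-\tau}F(t)$. Differentiating powers of $x$ shows that
$$(-1)^mu^{(2m)}=x^{n/2-\tau-2m}L_\tau\Big(-\mathrm i\frac d{dt}\Big)F,\qquad L_\tau(\xi)=\prod_{r=0}^n(\xi+\mathrm i d_r),\qquad d_r=\tau+r-\frac n2.\tag{2.6}$$

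The next proposition is a form of the classical description of the eigenvalues on a geometric mesh; cf. [7, 8].

**Proposition 2.7.** *Let $\rho>1$ and $\xi=\pi/\log\rho$. Then $\rho^{n/2-\tau}$ is an eigenvalue of $T(\rho)$ if and only if*
$$\operatorname{Re}\sum_{j=1,3,5,\dots}\frac1{L_\tau(j\xi)}=0.\tag{2.8}$$
*Define $\tau(\rho)>0$ by $\mu_m(T(\rho))=\rho^{n/2-\tau(\rho)}$. For $\beta>1/2$ the number $\rho_1(\beta)$ exists and is the smallest $\rho>1$ with $\tau(\rho)=\beta$.*

*Proof.* The number in question is an eigenvalue exactly when there is a nonzero null spline with knots $\rho^i$, $i\in\mathbb Z$, satisfying $u(\rho x)=-\rho^{n/2-\tau}u(x)$. For any spline with this scaling law, $F$ is antiperiodic and $L_\tau F$ is a multiple of $\sum_i(-1)^i\delta_{i\log\rho}$. Hence $F$ is a multiple of $\sum_{j\text{ odd}}e^{\mathrm ij\xi t}/L_\tau(j\xi)$. Conversely, this series defines such a spline. The condition $F(0)=0$ is (2.8).

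Partial fractions and the identity
$$\sum_{j=1,3,\dots}\frac{2d}{d^2+j^2\xi^2}=\frac\pi{2\xi}\tanh\frac{\pi d}{2\xi}$$
turn (2.8) into (1.2), with $\tau$ in place of $\beta$.

By Proposition 2.5, $\mu_m(A)<1$, so $\tau(\rho)\to\infty$ as $\rho\downarrow1$. As $\rho\to\infty$, the spectral radius of $\Lambda^jT(\rho)$ is asymptotic to $\rho^{(n-1)+\dots+(n-j)}$ times a principal minor of $A$. Thus $\mu_m\asymp\rho^{m-1}$ and $\tau(\rho)\to1/2$. The exponents belonging to $\mu_{m+1},\dots,\mu_{n-1}$ exceed $\tau(\rho)$, and those belonging to $\mu_1,\dots,\mu_{m-1}$ are negative. So $\tau(\rho)$ is the first exponent to reach $\beta$. ∎

For completeness we prove the known obstruction in the form needed here.

**Theorem 2.9.** *Let $\beta>1/2$, $\rho=\rho_1(\beta)$, and $\lambda=0$. For no $j$ with $0\le j\le k$ does (2.2) hold with one constant on all $\rho$-partitions. In particular $\rho^*\le\rho_1$.*

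*Proof.* By Propositions 2.5 and 2.7 there is a nonzero null spline with knots $\rho^i$ and $u(\rho x)=-\rho^\alpha u(x)$. After normalization its B-spline expansion is $\sum_i(-\rho^\alpha)^iB_i$. The $L_p$ norm of $h^{j-k}u^{(j)}$ is the same on every mesh interval. It is not zero, since otherwise $u$ would be a polynomial with infinitely many zeros.

Let $\phi(t)=\max(0,\min(t,1-t))$, and for large $K$ put
$$s=\sum_i\phi(i/K)(-\rho^\alpha)^iB_i.$$
Take a finite part of the mesh containing the support of $s$ in its interior. On $[x_i,x_{i+1}]$,
$$s^{(j)}=\phi(i/K)u^{(j)}+O(h_i^{\alpha-j}/K).$$
Therefore $\|h^{j-k}s^{(j)}\|_p\ge cK^{1/p}$, while $s(x_i)=O(h_i^\alpha/K)$.

Interpolate the values $s(x_i)$ by a sum $f$ of disjoint smooth bumps of widths $\asymp h_i$. Then $Sf=s$, and $\|h^{j-k}f^{(j)}\|_p=O(K^{1/p-1})$ for every $j\le k$. Let $K\to\infty$. ∎

## 3. A Weighted Inequality for Functions with Many Zeros

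Define a monic polynomial $P_\tau$ of degree $m$ and a phase $\theta$ by
$$P_\tau(\xi^2)=\operatorname{Re}L_\tau(\xi)=|L_\tau(\xi)|\cos\theta(\tau,\xi),\qquad\theta(\tau,\xi)=\sum_{r=0}^n\arctan\frac{d_r}\xi\quad(\xi>0).\tag{3.1}$$
If $v=x^{n/2-\tau}F(\log x)\in W_2^m$ has compact support in $(0,\infty)$, then (2.6) and Plancherel's theorem give
$$\int v^{(m)}(x^{2\tau}v)^{(m)}\,dx=\frac1{2\pi}\int P_\tau(\xi^2)|\hat F(\xi)|^2\,d\xi.\tag{3.2}$$
For $\tau>1/2$ the symbol changes sign. We shall see that the form is nevertheless positive when the zeros of $F$ are close enough together. First we locate the zeros of $P_\tau$.

**Lemma 3.3.** *All zeros of $P_\tau$ are real. For $0\le\tau\le1/2$ they are nonpositive.*

*For $\tau>1/2$ the equation $\theta(\tau,\xi)=\pi/2$ has a unique solution $\xi(\tau)>0$. The largest zero of $P_\tau$ is $s_0=\xi(\tau)^2$, and the other $m-1$ zeros lie in $[-m^2,s_0/9]$. The function $\xi(\tau)$ is continuous and strictly increasing, and it tends to $0$ as $\tau\downarrow1/2$.*

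*Proof.* Put $\varkappa=n/2-\tau$, so that $d_r=r-\varkappa$. Suppose first that $\varkappa>0$ and that $2\varkappa$ is not an integer. With $R(x)=\prod_r(x+r-\varkappa)$ we have
$$2(-1)^mP_\tau(-x^2)=R(x)+R(-x).$$
At $x=\varkappa-j$, for $j=0,\dots,\lceil2\varkappa\rceil$, the right side equals $\prod_r(r+j-2\varkappa)$, which alternates in sign with $j$. So this even polynomial has at least $\lceil2\varkappa\rceil$ zeros in $|x|<\varkappa+1$, and it does not vanish at $0$. Hence $P_\tau$ has at least $\lceil\varkappa\rceil$ zeros in $(-(\varkappa+1)^2,0)$.

On the other hand, $\theta(\tau,0+)=\pi(m-\lceil\varkappa\rceil)$ and $\theta(\tau,\infty)=0$. Each odd multiple of $\pi/2$ between these limits gives a positive zero of $P_\tau$. We have now counted $m$ zeros. So there are no others, and each of these multiples is attained exactly once. For $\tau>1/2$ the value $\pi/2$ is among them, and for $\tau<1/2$ there are none.

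If $\varkappa<0$, all $d_r$ are positive. Then $\theta$ decreases strictly from $m\pi$ to $0$, which gives $m$ positive zeros.

If $2\varkappa$ is a nonnegative integer, the terms of $\theta$ with $r\le2\varkappa$ cancel, and the others have $d_r>0$. So for $\tau>1/2$ the phase decreases strictly from $\pi\tau$ to $0$, and $\xi(\tau)$ is again unique. The assertions about the zeros for these exceptional values will follow from the others by continuity.

For every $\tau>1/2$, then, $\theta-\pi/2$ is positive to the left of $\xi(\tau)$ and negative to the right. Moreover, $\theta$ increases strictly with $\tau$, and $\theta(1/2,\xi)=\arctan(m/\xi)<\pi/2$. This proves the statements about the function $\xi(\tau)$.

Finally, $\theta(0,\xi)=0$, so
$$\xi\,\theta(\tau,\xi)=\int_0^\tau\sum_{r=0}^n\frac{\xi^2}{\xi^2+(y+r-n/2)^2}\,dy,$$
which increases with $\xi$. A positive zero $\xi^2$ other than $s_0$ has $\theta\ge3\pi/2$, and therefore $\xi\le\xi(\tau)/3$. ∎

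In this notation (1.1) reads $\log\rho_0(\beta)=\pi/\xi(\beta)$. Our basic inequality says that on $[0,\infty)$ the polynomial $P_\tau$ lies above its tangent at its largest zero.

**Theorem 3.4.** *Let $\tau>1/2$ and $s_0=\xi(\tau)^2$. Then $P_\tau'(s_0)>0$, and*
$$P_\tau(s)\ge P_\tau'(s_0)\left(s-s_0+\frac{(s-s_0)^2}{2(s_0+m^2)}\right),\qquad s\ge0.$$

*Proof.* With $s_1,\dots,s_{m-1}$ the other zeros,
$$P_\tau(s)=P_\tau'(s_0)(s-s_0)\prod_i\frac{s-s_i}{s_0-s_i}.$$
For $s\ge s_0$ each factor in the product is at least $1+(s-s_0)/(s_0+m^2)$. For $0\le s\le s_0$, the modulus of a factor equals $1-(s_0-s)/(s_0-s_i)$ if $s\ge s_i$, and is at most $1/8$ if $s<s_i$. In both cases it is at most $1-(s_0-s)/(2(s_0+m^2))$. ∎

Two consequences will be used.

**Corollary 3.5.** *Let $\beta'>1/2$ and $s_*>\xi(\beta')^2$. There are $c,C>0$ such that for each $\tau\in[0,\beta']$, with some $\kappa\in[0,C]$,*
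$$P_\tau(s)\ge c(1+s)^m+\kappa(s-s_*),\qquad s\ge0.$$

*Proof.* For $\tau>1/2$ take $\kappa=P_\tau'(s_0)$. For $\tau\le1/2$ we have $P_\tau(s)\ge s^m$, and we take $\kappa=s_*^{m-1}$. In either case $P_\tau(s)-\kappa(s-s_*)$ is monic of degree $m$ and strictly positive on $[0,\infty)$. So it is at least $c(1+s)^m$. The same $\kappa$ works for nearby $\tau$ with $c/2$ in place of $c$, and compactness gives uniform constants. ∎

**Corollary 3.6.** *Suppose a bi-infinite mesh in $(0,\infty)$ is invariant under multiplication by $Q>1$ and satisfies $\log(x_{i+1}/x_i)\le\gamma$. Let $u\ne0$ be a null spline with $u(Qx)=\pm Q^{n/2-\tau}u(x)$, where $\tau\ge0$. Then $\tau>1/2$ and $\xi(\tau)\ge\pi/\gamma$. Moreover, with $s_0=\xi(\tau)^2$, the periodic function $F(t)=e^{(\tau-n/2)t}u(e^t)$ satisfies*
$$\|F''+s_0F\|^2\le2(s_0+m^2)(s_0-\pi^2/\gamma^2)\|F\|^2$$
*in the $L_2$ norm over a period.*

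*Proof.* By (2.6), $L_\tau F$ consists of point masses at zeros of $F$. Pairing it with $F$ gives $\sum_\xi P_\tau(\xi^2)|\hat F(\xi)|^2=0$. If $\tau\le1/2$, this forces $F$ to be constant, hence zero. So $\tau>1/2$, and Theorem 3.4 gives
$$\|F'\|^2-s_0\|F\|^2+\frac{\|F''+s_0F\|^2}{2(s_0+m^2)}\le0.$$
Wirtinger's inequality between consecutive knots gives $\|F'\|^2\ge(\pi/\gamma)^2\|F\|^2$, and both conclusions follow. ∎

## 4. Error Bounds in All Degrees

In this section $\Delta$ is a $\rho$-partition. Constants may depend on $m$, $k$, $p$, and $\rho$, but not on $\Delta$, $\lambda$, or $f$.

We group the mesh intervals into *cells* $J_1,J_2,\dots$. Starting at $a$, take repeatedly the shortest run that has at least $m$ intervals and length at least $\lambda^{1/2m}$. Attach any incomplete final run to its predecessor. Before this last step, a run either has exactly $m$ intervals or has length at most $(1+\rho)\lambda^{1/2m}$. It follows that the length $H_\nu$ of $J_\nu$ is comparable to $H(x)$ throughout $J_\nu$. In particular, neighboring cells have comparable lengths.

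For $\lambda>0$ let $\mathcal H=W_2^m[a,b]$, with the inner product
$$B(u,v)=\int_a^bu^{(m)}v^{(m)}+\lambda^{-1}\sum_iw_iu(x_i)v(x_i).$$
For $\lambda=0$ omit the sum, and let $\mathcal H$ consist of the functions in $W_2^m$ that vanish at the knots. For $k\ge m$ require also that their derivatives of order less than $m$ vanish at $a$ and $b$. Splitting the integral and the trapezoidal rule among the cells, we write $B(u,u)=\sum_\nu|u|_\nu^2$.

The first lemma is a local version of [14, Theorem 3.2].

**Lemma 4.1.** *For $u\in\mathcal H$ and $j<m$, we have $\max_{J_\nu}|u^{(j)}|\le CH_\nu^{n/2-j}|u|_\nu$.*

*Proof.* For a polynomial $P$ of degree less than $m$, the trapezoidal sum of $P^2$ over $J_\nu$ is at least $cH_\nu\max_{J_\nu}P^2$. If all steps in $J_\nu$ are at most $\epsilon H_\nu$, with $\epsilon=\epsilon(m)$ small, this follows from Markov's inequality by comparison with the integral. Otherwise $J_\nu$ contains $m$ consecutive steps of length at least $\epsilon\rho^{-m}H_\nu$, and it follows from Lagrange interpolation.

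Apply this to a Taylor polynomial $P$ of $u$. On $J_\nu$ we have $|(u-P)^{(j)}|\le H_\nu^{n/2-j}|u|_\nu$. The trapezoidal sum of $u^2$ is at most $\lambda|u|_\nu^2\le H_\nu^{2m}|u|_\nu^2$. Hence $\max|P|\le CH_\nu^{n/2}|u|_\nu$, and Markov's inequality bounds the derivatives of $P$. ∎

To measure the influence of one cell on another, let $U_\nu$ be the set of $u\in\mathcal H$ such that $|B(u,\varphi)|\le|\varphi|_\nu$ for all $\varphi\in\mathcal H$. Such a function has $B(u,u)\le1$. By the Riesz representation theorem,
$$\Gamma_{\nu\nu'}:=\sup_{u\in U_\nu}|u|_{\nu'}=\sup\{|B(u,v)|:u\in U_\nu,\ v\in U_{\nu'}\}.\tag{4.2}$$
So $\Gamma$ is symmetric, and $\Gamma_{\nu\nu'}\le1$.

As usual for spline projections (cf. [4, 5, 13]), the influence decays exponentially. Let $u\in U_\nu$ and $\nu'>\nu$, and let $\chi$ rise smoothly from $0$ to $1$ within $J_{\nu'}$. Then $B(u,\chi u)=0$. By Lemma 4.1 this gives $\sum_{\nu''>\nu'}|u|_{\nu''}^2\le C|u|_{\nu'}^2$. Iteration yields
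$$\Gamma_{\nu\nu'}\le C\vartheta^{|\nu-\nu'|},\qquad\vartheta<1.\tag{4.3}$$
The error bounds depend on how this decay compares with the variation of the cell lengths.

**Proposition 4.4.** *Suppose that for some $\beta'>\beta$ and all $\nu,\nu'$,*
$$\Gamma_{\nu\nu'}\le C'(H_\nu/H_{\nu'})^{\beta'}.\tag{4.5}$$
*Then (2.2) holds, with a constant that depends also on $C'$ and $\beta'$.*

*Proof.* By symmetry, (4.5) holds also with exponent $-\beta'$. Taking a geometric mean with (4.3), we obtain
$$\Gamma_{\nu\nu'}\,(H_{\nu'}/H_\nu)^{n/2-\alpha}\le C\vartheta_1^{|\nu-\nu'|},\qquad\vartheta_1<1.$$
Let $[f]_\nu$ be the $L_p$ norm of $f^{(k)}$ over the cells with index within 4 of $\nu$. Suppose that $u\in\mathcal H$ satisfies
$$B(u,\varphi)=\sum_\nu l_\nu(\varphi),\qquad|l_\nu(\varphi)|\le CH_\nu^{\alpha-n/2}[f]_\nu|\varphi|_\nu,\tag{4.6}$$
where the $l_\nu$ are linear. Then $u$ is the sum of the representers of the $l_\nu$. By Young's inequality the numbers $y_\nu=H_\nu^{n/2-\alpha}|u|_\nu$ satisfy $\|y\|_{\ell_p}\le C\|f^{(k)}\|_p$. Lemma 4.1 gives $|u^{(j)}|\le CH_\nu^{\alpha-j}y_\nu$ on $J_\nu$ for $j<m$. It remains to reduce the error to such a function $u$.

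*The case $k<m$.* Join Taylor polynomials of $f$ of degree $k-1$, one for each cell, by a smooth partition of unity at the scale of the cells. For $k=0$ use the zero polynomial. At each knot with $h(x_i)\ge\lambda^{1/2m}$, add a bump that corrects the value to $f(x_i)$; choose these bumps disjoint, of widths $\asymp h(x_i)$, and zero at the other knots. The resulting function $g$ satisfies
$$\|(f-g)^{(j)}\|_{L_p(J_\nu)}\le CH_\nu^{k-j}[f]_\nu\quad(j\le k),\qquad\max_{J_\nu}\big(|f-g|+H_\nu^m|g^{(m)}|\big)\le CH_\nu^\alpha[f]_\nu.$$
The function $u=Sf-g$ belongs to $\mathcal H$, and the minimizing property of $Sf$ gives
$$B(u,\varphi)=-\int g^{(m)}\varphi^{(m)}+\lambda^{-1}\sum_iw_i(f-g)(x_i)\varphi(x_i).$$
The sum is absent if $\lambda=0$. Otherwise it involves only cells with $H_\nu^{2m}\asymp\lambda$. So the Cauchy–Schwarz inequality on each cell gives (4.6), and (2.2) follows.

*The case $k\ge m$.* Let $Vf$ be a local B-spline quasi-interpolant of degree $n$ [6, Chap. 5]. It reproduces polynomials of degree $n$, and its size on a mesh interval is bounded by $C\max|f|$ over the supports of the B-splines active there. By Taylor's formula and Markov's inequality,
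$$\|(f-Vf)^{(j)}\|_{L_p(J_\nu)}\le CH_\nu^{k-j}[f]_\nu\quad(j\le k),\qquad\max_{J_\nu}|(f-Vf)^{(j)}|\le CH_\nu^{\alpha-j}[f]_\nu\quad(j<k).$$
Let $g$ be a sum of disjoint bumps with the same interpolation data as $f-Vf$, including the end derivatives. Then $|g^{(j)}|\le CH_\nu^{\alpha-j}[f]_\nu$ on $J_\nu$ for $j\le m$.

The function $u=Sf-Vf-g$ belongs to $\mathcal H$, and $B(u,\varphi)=-\int g^{(m)}\varphi^{(m)}$. So (4.6) holds, and the spline $Sf-Vf$ is bounded on $J_\nu$ by $CH_\nu^\alpha(y_\nu+[f]_\nu)$. Markov's inequality bounds its derivatives, and (2.2) follows. ∎

We can now prove the first main theorem.

**Theorem 4.7.** *Let $m\ge2$ and $1\le\rho<\rho_0(\beta)$. Then (2.2) holds on every $\rho$-partition, with $C=C(m,k,p,\rho)$. For $k<m$ it holds for all $0\le\lambda\le(b-a)^{2m}$ with the same constant. In particular $\rho^*\ge\rho_0$.*

*Proof.* We may assume that $\gamma=\log\rho>0$. By Lemma 3.3 we can choose $\beta'>\max(\beta,1/2)$ and $s_*$ with
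$$\xi(\beta')^2<s_*<\pi^2/\gamma^2.$$
We verify (4.5). By reflection it is enough to consider $\nu'>\nu$.

Translate the mesh so that the right end of $J_\nu$ is $y=KH_\nu$, where $K\ge\rho/(\rho-1)$ is fixed below. At the knot $y$ we have $h_i\le(\rho-1)x_i$. This inequality passes to the next knot, since
$$h_{i+1}\le\rho h_i\le(\rho-1)(x_i+h_i).$$
Thus to the right of $y$ the points $t_i=\log x_i$ have gaps $g_i=t_{i+1}-t_i\le\gamma$.

Let $v=x^{n/2-\tau}F(\log x)\in\mathcal H$ have compact support in $(y,b)$, where $0\le\tau\le\beta'$. Put
$$\Sigma=\lambda^{-1}\sum_iw_ix_i^{2\tau}v(x_i)^2=\lambda^{-1}\sum_iw_ix_i^nF(t_i)^2,$$
with $\Sigma=0$ if $\lambda=0$. Apply Wirtinger's inequality to the difference between $F$ and its piecewise linear interpolant. Since $s_*<\pi^2/\gamma^2$, the result is
$$s_*\|F\|_2^2\le\|F'\|_2^2+C\sum_ig_i\big(F(t_i)^2+F(t_{i+1})^2\big)\le\|F'\|_2^2+CK^{-2m}\Sigma.$$
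The last step uses $g_i\le h_i/x_i$ and $x_i^{2m}\ge K^{2m}\lambda$, and $C$ does not depend on $K$. For a sufficiently large fixed $K$, identity (3.2) and Corollary 3.5 now give
$$B(v,x^{2\tau}v)\ge c\|F\|_{W_2^m}^2+\tfrac12\Sigma\ge c\left(\int x^{2\tau}(v^{(m)})^2+\Sigma\right),\tag{4.8}$$
uniformly for $0\le\tau\le\beta'$.

Let $u\in U_\nu$. Any cell with left end $x\ge y$ has length at most $Cx$. Choose $R$ so large that every cell meeting $[R^{j+1/3}y,R^{j+2/3}y]$ lies in the interior of the shell $\Omega_j=[R^jy,R^{j+1}y]$. We consider only shells contained in $[y,b]$. Let $E_j$ be the part of $B(u,u)$ contributed by $[R^jy,b]$. All cutoff functions below vary only in the middle parts of shells, where their $r$th derivatives are $O(x^{-r})$. The argument that gave (4.3) shows that
$$E_j\le C(E_j-E_{j+1}).$$

For $i<l$, let $\chi$ rise from $0$ to $1$ in $\Omega_i$ and return to $0$ in $\Omega_l$. Then $B(u,x^{2\tau}\chi^2u)=0$. This expression and $B(\chi u,x^{2\tau}\chi u)$ have the same discrete part, and their integrands agree wherever $\chi$ is locally constant. By Lemma 4.1,
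$$B(\chi u,x^{2\tau}\chi u)\le Cy^{2\tau}\big(R^{2\tau i}E_i+R^{2\tau l}E_l\big).$$
Apply (4.8) to $v=\chi u$, and put $z=R^{2\tau}$ and $Z=R^{2\beta'}$. We obtain
$$\sum_{j=i}^lz^jE_j\le C_0\big(z^iE_i+z^lE_l\big),\qquad1\le z\le Z,\tag{4.9}$$
with a single constant $C_0>1$.

It remains to remove the last term in (4.9). For fixed $j$, the sums $D_r=\sum_{|i-j|\le r}z^iE_i$ satisfy $D_{r-1}\le(1-1/C_0)D_r$. Hence, for a fixed large $r$,
$$z^jE_j\le\tfrac12\max\big(z^{j-r}E_{j-r},\,z^{j+r}E_{j+r}\big).$$
Put $G_j=E_{jr}$. The last inequality shows that, for $1\le\zeta\le Z^r$,
$$G_{j+1}\le G_j/\zeta\quad\text{implies}\quad G_j\le G_{j-1}/(2\zeta).$$
Start at the last available index with $\zeta=1$, which is allowed because $E_j$ is nonincreasing, and work backward. After a bounded number of steps $\zeta$ reaches $Z^r$, and it can be kept there. Therefore $E_j\le CZ^{-j}$.

By monotonicity, the part of $B(u,u)$ on $[x,b]$ is at most $C(y/x)^{2\beta'}$ for every $x\in[y,b]$. Take $x$ to be the left end of $J_{\nu'}$. Since $H_{\nu'}\le Cx$ and $y=KH_\nu$, this proves (4.5). ∎

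*Remark.* The case $k=0$ also controls errors in the data. If $\rho<\rho_0(n/2)$, the proof of Proposition 4.4 shows that perturbations of size at most $\epsilon$ change $(S_\lambda f)^{(j)}(x)$ by at most $C\epsilon H(x)^{-j}$, for $j<m$.

## 5. The Exact Critical Ratio in High Degrees

We now close the gap between $\rho_0$ and $\rho_1$ for large $m$. The gap is exponentially small, so the weighted inequality still applies at $\rho_1$ to any mesh that departs regularly from the geometric one by a negative power of $m$. Smaller departures are excluded from an extremal mesh by a first variation.

Fix $0<\delta\le1/2$. Through Proposition 5.5, $\beta$ is any number in $[1/2+\delta,m]$, and $m$ is sufficiently large in terms of $\delta$. Constants depend only on $\delta$ unless we say otherwise. Write
$$\rho=\rho_1(\beta),\qquad\gamma=\log\rho,\qquad T=T(\rho),\qquad\mu_j=\mu_j(T).$$

**Lemma 5.1.** *The following estimates hold.*

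(i) *$\xi(\beta)\asymp m\beta$, and $\xi(\beta+t)\le(1+Ct)\xi(\beta)$ for $0\le t\le c$.*

(ii) *$1\le\gamma\,\xi(\beta)/\pi\le1+Ce^{-cm}$.*

(iii) *$d\log\mu_m(T(q))/d\log q\ge n/2-\beta+c$ at $q=\rho$.*

(iv) *$\mu_m/\mu_{m-1}\le e^{-c/m}$ and $\mu_{m+1}/\mu_m\le e^{-c/m}$.*

*Proof.* The $d_r$ are the midpoints of the unit intervals that make up $[\tau-m,\tau+m]$. The midpoint rule gives
$$\partial_\tau\theta=\sum_r\frac\xi{\xi^2+d_r^2}=\arctan\frac{m+\tau}\xi+\arctan\frac{m-\tau}\xi+O(m\xi^{-3}),\tag{5.2}$$
$$-\partial_\xi\theta=\sum_r\frac{d_r}{\xi^2+d_r^2}=\frac12\log\left(1+\frac{4m\tau}{\xi^2+(m-\tau)^2}\right)+O(m\xi^{-3}).\tag{5.3}$$

At $\xi=\delta m/2$ we have $\partial_\tau\theta\ge1$ for $1/2\le\tau\le1$. So $\theta(1/2+\delta,\xi)\ge\arctan(2/\delta)+\delta>\pi/2$, and therefore $\xi(\beta)\ge\delta m/2$. For $\xi\ge\delta m/4$ and $0\le\tau\le2m$ we have $|d_r|\le C\xi$, so that $\partial_\tau\theta\asymp m/\xi$. Integration in $\tau$ gives $\xi(\beta)\asymp m\beta$.

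On the rectangle $\beta/2\le\tau\le2\beta$, $\xi(\beta)/2\le\xi\le2\xi(\beta)$, we now have
$$\beta\,\partial_\tau\theta\asymp1,\qquad-\xi\,\partial_\xi\theta\asymp1.$$
This proves (i). On the same rectangle put
$$E=\sum_{j=3,5,\dots}\frac{L_\tau(\xi)}{L_\tau(j\xi)}.$$
The $j$th term has modulus at most $((1+C^2)/(j^2+C^2))^m$. Its logarithmic derivatives with respect to $\tau$ and $\log\xi$ are $O(m/\xi)$ and $O(m)$, respectively. Hence $E$, $\beta\partial_\tau E$, and $\xi\partial_\xi E$ are all $O(e^{-cm})$. So $\Theta=\theta-\arg(1+E)$ satisfies the same two derivative estimates as $\theta$. Equation (2.8) says that $\Theta\in\pi/2+\pi\mathbb Z$.

The equation $\Theta(\beta,\xi)=\pi/2$ has a solution $\xi=\xi(\beta)(1+O(e^{-cm}))$. Since $\rho_1$ is the smallest solution of (1.2), this gives the upper bound in (ii). The lower bound is Corollary 3.6 for the geometric mesh.

By (ii), $\Theta(\beta,\pi/\gamma)$ is close to $\pi/2$, hence equal to it. By continuity, $\Theta(\tau(q),\pi/\log q)=\pi/2$ for $q$ near $\rho$. Implicit differentiation gives $-\gamma\,d\tau(q)/d\log q\asymp\beta$ at $q=\rho$. Since $\log\mu_m(T(q))=(n/2-\tau(q))\log q$, this proves (iii).

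Finally, $\mu_m/\mu_{m-1}=e^{-2\beta\gamma}$, and $\beta\gamma\asymp1/m$. By the estimate for $\partial_\tau\Theta$, the next solution $\tau>\beta$ of (2.8) is at least $(1+c)\beta$. This proves (iv). ∎

In particular we may assume that $\rho\le2$. Next we show that a geometric stretch of polynomial length almost decouples the parts of the mesh on its two sides.

**Lemma 5.4.** *Let $j\in\{m-1,m\}$, $W=\Lambda^jT$, and $\omega=\mu_1\cdots\mu_j$. Let $v,w$ be positive right and left eigenvectors of $W$ for $\omega$, with $w^{\mathsf T}v=1$, and put $\Pi=vw^{\mathsf T}$. For every $r\ge\ell:=m^6$, each entry of $W^r$ is $1+O(e^{-m})$ times the corresponding entry of $\omega^r\Pi$.*

*Proof.* We have $\|T\|\le e^{Cm}$ and $\|W\|\le e^{Cm^2}$. Also $W\ge\Lambda^jA$ entrywise, and the entries of $\Lambda^jA^{n-1}$ are positive integers. So the entries of $W^{n-1}$ lie in $[1,e^{Cm^3}]$. It follows that $\omega\ge1$, that the ratio of two entries of $v$ or of $w$ is at most $e^{Cm^3}$, and that the entries of $\Pi$ lie in $[e^{-Cm^3},e^{Cm^3}]$.

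Put $T$ in upper triangular form by an orthogonal similarity, with its eigenvalues in decreasing order. Then $W$ becomes upper triangular with first diagonal entry $\omega$. Let $W_1$ be the block left after deleting the first row and column. By Lemma 5.1(iv), its diagonal entries are at most $\omega e^{-c/m}$.

The rows and columns are indexed by subsets $I\subset\{1,\dots,n-1\}$ with $j$ elements. Let $|I|$ denote the *sum* of the elements of $I$. A nonzero off-diagonal entry in position $(I,I')$ requires $|I|<|I'|$, and the values of $|I|$ span a range of at most $m^2$. Expand $W_1^\ell$ into diagonal and off-diagonal factors. Every term with more than $m^2$ off-diagonal factors vanishes, so
$$\omega^{-\ell}\|W_1^\ell\|\le(m^2+1)\big(\ell e^{Cm^2}\big)^{m^2}e^{-c\ell/m}\le e^{-c'm^5}.$$
The projection $1-\Pi$ annihilates $v$, which spans the first coordinate axis of the triangular form. Hence
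$$\|W^\ell-\omega^\ell\Pi\|=\|(1-\Pi)W^\ell\|\le\|1-\Pi\|\,\|W_1^\ell\|.$$
Together with the bounds for the entries of $\Pi$, this proves the case $r=\ell$. Multiplication by the nonnegative matrix $W^{r-\ell}$ gives the rest. ∎

The following proposition expresses the extremal property of the geometric mesh.

**Proposition 5.5.** *There is a constant $C(m,\beta)$ such that for every $N$ and all $q_1,\dots,q_N\in[1/\rho,\rho]$,*
$$\sigma_m\big(T(q_N)\cdots T(q_1)\big)\le C(m,\beta)\,(q_1\cdots q_N)^{n/2-\beta}.$$

*Proof.* Let $M$ be the matrix product, and let $Z_j$ be the sum of the entries of $\Lambda^jM$. These entries are nonnegative, so $Z_j$ is comparable to $\sigma_1(M)\cdots\sigma_j(M)$, with constants depending on $m$. We must therefore bound
$$\Psi=\log\frac{Z_m}{Z_{m-1}}-\Big(\frac n2-\beta\Big)\sum_i\log q_i$$
from above. Adding $\ell$ factors $T$ at each end changes $\Psi$ by an amount bounded in terms of $m$ and $\beta$. So we may assume that $N\ge2\ell$ and that the first and last $\ell$ ratios equal $\rho$. Among such sequences of length $N$, take one that maximizes $\Psi$.

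Write $q_i=\rho e^{-\eta_i}$. Call $i$ a *defect* if $\eta_i>0$, and a *large defect* if $\eta_i\ge m^{-12}$.

*Step 1. Every defect is within distance $\ell$ of a large defect.* By the Cauchy–Binet formula,
$$Z_j=\sum_{I_0,\dots,I_N}\ \prod_{i=1}^Nq_i^{|I_i|}(\Lambda^jA)_{I_iI_{i-1}}.$$
The terms are nonnegative, so after normalization they define a probability distribution. The derivative $\partial\log Z_j/\partial\log q_i$ is the mean of $|I_i|$, and $0\le|I_i|\le2m^2$.

Fix $i$ with $\ell<i\le N-\ell$. Suppose first that all ratios within distance $\ell$ of $i$ equal $\rho$. By Lemma 5.4, the probability that $I_i=I$ is $\Pi_{II}(1+O(e^{-m}))$. By first order perturbation of a simple eigenvalue, $\sum_I|I|\Pi_{II}$ is the derivative of $\log(\mu_1\cdots\mu_j)(T(q))$ with respect to $\log q$ at $q=\rho$. Lemma 5.1(iii) therefore gives
$$\partial\Psi/\partial\log q_i\ge c-O(m^2e^{-m}).$$

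Now suppose only that $\sum_{|i'-i|\le\ell}\eta_{i'}\le m^{-5}$. Replacing these ratios by $\rho$ changes each term of $Z_j$ by a factor $1+O(m^{-3})$. It changes the mean of $|I_i|$ by $O(1/m)$, so the derivative is still positive. At a defect of a maximizing sequence this is impossible. Thus the sum exceeds $m^{-5}$ at every defect, and one of its $2\ell+1$ terms is at least $m^{-12}$.

*Step 2. Reduction to periodic meshes.* Cut the sequence at the maximal runs of at least $\ell$ consecutive ratios equal to $\rho$. This gives
$$M=T^{r_K}M_KT^{r_{K-1}}\cdots M_1T^{r_0},\qquad r_0,\dots,r_K\ge\ell,$$
where each block $M_\nu$ begins and ends with a defect. By Lemma 5.4, for $j=m-1$ and $j=m$,
$$Z_j=(\mathbf 1^{\mathsf T}v)(w^{\mathsf T}\mathbf 1)\,\omega^{r_0+\dots+r_K}\,e^{O((K+1)e^{-m})}\prod_{\nu=1}^Kw^{\mathsf T}(\Lambda^jM_\nu)v.$$

Put $Y_\nu=M_\nu T^\ell$, and let $Q_\nu$ be the product of the ratios in $Y_\nu$. The matrix $\Lambda^jY_\nu$ is entrywise within a factor $1+O(e^{-m})$ of the nonnegative rank one matrix $\omega^\ell(\Lambda^jM_\nu)vw^{\mathsf T}$. So both its spectral radius and its trace equal
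$$\omega^\ell\,w^{\mathsf T}(\Lambda^jM_\nu)v\,\big(1+O(e^{-m})\big).$$
All its eigenvalues are positive. Comparing trace and spectral radius for $j=m-1$, we find that $\mu_m(Y_\nu)/\mu_{m-1}(Y_\nu)=O(e^{-m})$. By Proposition 2.5 we may therefore write
$$\mu_m(Y_\nu)=Q_\nu^{n/2}e^{-D_\nu},\qquad D_\nu\ge1.$$
Since $\mu_m(T)=\rho^{n/2-\beta}$, the formula for $Z_j$ gives
$$\Psi\le C(m,\beta)+\sum_{\nu=1}^K\big(\beta\log Q_\nu-D_\nu+Ce^{-m}\big).$$

We show that every summand is negative. This is clear if $Q_\nu\le1$. If $Q_\nu>1$, put $\tau=D_\nu/\log Q_\nu$. It suffices to prove that $\tau>\beta+m^{-40}$, for then
$$\beta\log Q_\nu-D_\nu=-D_\nu(1-\beta/\tau)\le-\tfrac12m^{-41}.$$

*Step 3. The weighted inequality on a periodic mesh.* Repeat the ratios of $Y_\nu$ periodically. By Step 1, every index is within $2\ell$ of a large defect. Since $Q_\nu>1$, the knots accumulate at a finite point on the left, which we take as the origin. Then
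$$x_i=\sum_{i'<i}h_{i'}\ge\frac{h_{i-1}}{1-1/\rho},\qquad\text{so}\qquad\log\frac{x_{i+1}}{x_i}\le\log\big(1+(\rho-1)e^{-\eta_i}\big).$$
Thus every logarithmic gap is at most $\gamma$, and the gap at a large defect is at most $\gamma(1-cm^{-12})$.

The eigenvector for $\mu_m(Y_\nu)$ gives a null spline to which Corollary 3.6 applies. Suppose that $\tau\le\beta+m^{-40}$. By that corollary and Lemma 5.1(i), (ii),
$$1\le\gamma^2\xi(\tau)^2/\pi^2\le1+Cm^{-40},\qquad m\le C\pi/\gamma.$$
Rescale the logarithmic variable so that $\gamma$ becomes $\pi$. Corollary 3.6 now provides a nonzero periodic function $F$, vanishing at the knots, such that $G=F''+F$ satisfies
$$\|G\|\le Cm^{-20}\|F\|.$$

Let $[t_i,t_i+g]$ be the gap at a large defect, so that $0<g\le\pi(1-cm^{-12})$. We have
$$F(t)=F'(t_i)\sin(t-t_i)+\int_{t_i}^t\sin(t-y)G(y)\,dy.$$
Since $F(t_i+g)=0$ and $\max_{[0,g]}\sin\le Cm^{12}\sin g$, it follows that $|F'(t_i)|\le Cm^{12}\int_{t_i}^{t_i+g}|G|$. Every $t$ is within $C\ell$ of such a gap. Hence
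$$|F(t)|\le Cm^{12}\int_{|y-t|\le C\ell}|G(y)|\,dy.$$
Young's inequality gives $\|F\|\le Cm^{18}\|G\|\le Cm^{-2}\|F\|$, which is impossible for large $m$. ∎

We return to the setting of (2.2) and (2.3), and prove the second main theorem.

**Theorem 5.6.** *For each $1\le p\le\infty$ there is an $m_0(p)$ with the following property. Let $m\ge m_0(p)$, and let $1\le k\le2m-1$, with $k=0$ also allowed if $p=\infty$. Then (2.2) holds for $\lambda=0$, with one constant on all $\rho$-partitions, if and only if $\rho<\rho_1(\beta)$. Thus $\rho^*=\rho_1(\beta)$.*

*Proof.* If $\beta\le1/2$, this is Theorem 4.7. For fixed $p$, every other possible value of $\beta$ lies in $[1/2+\delta,m-1/2]$, for some $\delta=\delta(p)>0$. Theorem 2.9 gives the necessity.

Let $\rho<\rho_1(\beta)$. From now on constants may depend on $m$, $k$, $p$, and $\rho$. The function $\tau(q)$ is continuous, tends to infinity as $q\downarrow1$, and exceeds $\beta$ for $1<q\le\rho$. So there is a $\beta'\in(\beta,m]$ with $\rho<\rho_1(\beta')$. We verify (4.5) for this $\beta'$. By reflection, and since neighboring cells are comparable, we may assume that $\nu'\ge\nu+3$.

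For a null spline $u$ put $\hat z_i=h_i^{-n/2}z_i$. By (2.4), the proof of Lemma 4.1, and Markov's inequality, the integral of $(u^{(m)})^2$ over $m$ consecutive mesh intervals is comparable to $|\hat z_i|^2$ at any of their knots. Integration by parts gives
$$\int_{x_i}^{x_l}(u^{(m)})^2=\Phi(\hat z_l)-\Phi(\hat z_i),\qquad\Phi(\hat z_i)=\sum_{r=0}^{m-2}(-1)^ru^{(m+r)}(x_i)u^{(m-1-r)}(x_i),$$
where $\Phi$ is a quadratic form that depends only on $m$.

Let $u\in U_\nu$. To the right of $J_\nu$ it is a null spline, and the boundary term at $b$ vanishes under either end condition. Let $x_i$ be the first interior knot of $J_{\nu+1}$, and let $x_l$ be the left end of $J_{\nu'}$. Then
$$|\hat z_i(u)|\le C,\qquad|u|_{\nu'}\le C|\hat z_l(u)|,\qquad\Phi(\hat z_l(u))=-\int_{x_l}^b(u^{(m)})^2\le-c|\hat z_l(u)|^2.$$
We may assume that $\hat z_i(u)\ne0$.

The null splines $v$ on $[x_i,b]$ with $v'(x_i)=\dots=v^{(m-1)}(x_i)=0$ form a space of dimension $m-1$. They satisfy
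$$\Phi(\hat z_l(v))=\int_{x_i}^{x_l}(v^{(m)})^2\ge c\big(|\hat z_i(v)|^2+|\hat z_l(v)|^2\big).$$
In particular $|\hat z_i(v)|\le C|\hat z_l(v)|$, and $u$ is not among them.

Let $\sigma$ be the $m$th singular value of the map $\hat z_i\mapsto\hat z_l$. Proposition 5.5, applied with $\beta'$, gives $\sigma\le C(h_i/h_l)^{\beta'}$. Every subspace of dimension $m$ contains a nonzero vector that is stretched by at most $\sigma$. So there is a nonzero $v+tu$ with
$$|\hat z_l(v+tu)|\le\sigma|\hat z_i(v+tu)|.$$
Apply the inequality $\Phi(X)-\Phi(Y)\le C|X+Y|\,|X-Y|$ to $X=\hat z_l(v)$ and $Y=t\hat z_l(u)$. The opposite signs of $\Phi(X)$ and $\Phi(Y)$ give $|X|+|Y|\le C|X+Y|$. Therefore
$$|\hat z_l(v)|+|t|\,|\hat z_l(u)|\le C_1\sigma\big(|\hat z_l(v)|+|t|\big).$$

If $C_1\sigma<1$, then $t\ne0$ and $|\hat z_l(u)|\le C_1\sigma$. Otherwise $\Gamma_{\nu\nu'}\le1\le C_1\sigma$. In both cases
$$\Gamma_{\nu\nu'}\le C\sigma\le C(H_\nu/H_{\nu'})^{\beta'},$$
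and Proposition 4.4 completes the proof. ∎

Finally we state the result as a convergence criterion.

**Corollary 5.7.** *Let $m$, $k$, and $p$ be as in Theorem 5.6, and let $\lambda=0$. The following are equivalent.*

(i) *$\rho<\rho_1(\beta)$.*

(ii) *$\|(f-Sf)^{(k)}\|_p\to0$ for every $f\in W_p^k[a,b]$ (every $f\in C^k[a,b]$ if $p=\infty$) and every sequence of $\rho$-partitions with $\max h_i\to0$.*

*Moreover, for fixed $\beta>1/2$, we have $m\log\rho_1(\beta)\to\pi\tan(\pi/(4\beta))$ as $m\to\infty$.*

*Proof.* Assume (i). For $k<m$, the bound (2.2) with $j=k$ reduces (ii) to smooth $f$. For such $f$, Rolle's theorem and the minimizing property of $S_0f$ give
$$\|(f-Sf)^{(k)}\|_\infty\le C(\max h_i)^{m-k-1/2}\|f^{(m)}\|_2\to0.$$
For $k\ge m$, apply (2.2) to $f-Vf$, where $V$ is the quasi-interpolant of Proposition 4.4. We have $SVf=Vf$, and $\|(f-Vf)^{(k)}\|_p\to0$ by the stability of $V$ and the density of smooth functions.

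If (i) fails, extend the meshes of Theorem 2.9 to the right by many equal steps, and rescale them to $[a,b]$. Then $\max h_i\to0$, while the norms of the maps $f\mapsto(Sf)^{(k)}$ tend to infinity. The uniform boundedness principle shows that (ii) fails.

For fixed $\beta$ and $y>0$, formula (5.2) gives $\theta(\beta,ym)\to2\beta\arctan(1/y)$. Hence $\xi(\beta)/m\to\cot(\pi/(4\beta))$, and the limit follows from Lemma 5.1(ii). ∎

*Remark.* It seems likely that $\rho^*=\rho_1$ for all $m\ge2$, as is known for $k=0$ [8]. For $m<m_0(p)$ the present methods give only $\rho_0\le\rho^*\le\rho_1$. For smoothing splines we have not treated the range $\rho_0\le\rho<\rho_1$.
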